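# Non-Imitability in Markov Decision Processes: a Coupling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

An imitator may be unable to match an expert whose decisions rely on information missing from the demonstrations. Ruan, Zhang, Di and Bareinboim (2024) showed that this risk can never be excluded in a fully confounded Markov Decision Process (MDP): every positive observational distribution is generated by some model in which every policy is strictly worse than the expert, at every time and state. Their proof selects worst-case transitions and proceeds by backward induction on the Bellman equation. We give a simpler proof based on a different model. Actions have no effect on the next state, and the reward is withheld whenever the action differs from the expert's. Imitator and expert then visit the same states, so their returns can be compared term by term. The proof uses no Bellman equation, optimization, or partial identification bound.

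## 1 Introduction

An apprentice can watch what a master does without seeing everything the master sees. Imitation learning meets the same obstacle when demonstrations contain *unobserved confounders* [9, 10]. As an illustration, take a two-armed bandit in which nature secretly tosses two independent fair coins $A, B \in \{0,1\}$. Arm $A$ pays $B$, and the other arm pays nothing. An expert who sees the coins pulls arm $A$ and earns $1/2$ on average. The two arms look equally good in the resulting data, yet any imitator earns only $1/4$.

Ruan et al. [9, Thm. 1] proved that a similar explanation exists for every positive distribution of MDP trajectories. Their argument belongs to the literature on *partial identification*, which bounds an effect by filling in unobserved outcomes with extreme values [7, 4]. For rewards, the lowest value is zero. For transitions, the worst outcome is the next state of least value, which depends on the future of the process. Accordingly, the proof in [9, App. A] finds that state, moves all unidentified probability mass onto it, and carries the resulting inequality backward through the Bellman equation. Later work on robust policy learning also minimizes over the transitions allowed by the data [5, 1]. We know of no proof of the theorem other than the original.

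This paper observes that the transitions need not be adversarial. It is enough that the imitator cannot influence them. Our contributions are as follows. (1) We prove the theorem in full by writing down one explicit model and running both agents on the same noise. (2) We read off the exact performance gap in this model, also for policies with memory, and check that the conclusion survives when actions have a small effect on transitions. Table 1 compares the two arguments. Appendix A contains the whole proof of (1), and Appendix B treats the supplements in (2).

| | Ruan et al. [9] | This paper |
|---|---|---|
| Reward after departing from the expert | Zero | Zero |
| Next state after departing from the expert | A state of least value | The expert's own next state |
| Inputs to the construction | Data and value function | Data only |
| Comparison of returns | Backward induction on expectations | Term by term, on each sample path |

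Table 1: The two proofs of non-imitability.

The ingredients are classical. Filling in unobserved rewards with zero is due to Manski [7], and it gives the single-stage case in [9, Ex. 1]. Treating noise as a table of responses follows Balke and Pearl [2]. That confounding alone can explain an observed association is standard in causal inference [8], and sharing noise between two processes is the coupling method [6]. Our contribution is to pair Manski's rewards with transitions explained by confounding alone, which removes the dynamic part of the problem.

### 1.1 Preliminaries

Random variables are written in upper case and their values in lower case, and $\mathbb{1}\{\cdot\}$ is the indicator of an event. A *structural causal model* [8, 3] computes each observed variable from its parents and exogenous noise; we write such an assignment with $\leftarrow$. A model is *compatible* with a causal diagram if it uses only the dependencies, direct or through shared noise, that the diagram permits. An intervention replaces some assignments and keeps the others.

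## 2 Limits of Imitation under Unobserved Confounding

We work in the setting of [9, Sec. 2]. The state space $\mathcal S$ and action space $\mathcal X$ are finite, and rewards lie in a domain $\mathcal Y \subseteq [0,1]$. An *MDP model* $M$ consists of an initial state $S_1$, i.i.d. noise $U_1, U_2, \dots$ independent of $S_1$, and assignments

$$X_t \leftarrow f_X(S_t,U_t), \qquad Y_t \leftarrow f_Y(S_t,X_t,U_t), \qquad S_{t+1} \leftarrow f_S(S_t,X_t,U_t). \tag{1}$$

Models of this form are compatible with the fully confounded diagram [9, Fig. 2b]. The function $f_X$ is the expert. An imitator with policy $\pi$ replaces it by a draw from $\pi(\cdot \mid S_t)$, made with randomness independent of $S_1$ and the noise.

For a horizon $T \le \infty$ and a discount $\gamma \in [0,1]$, the return from time $t \le T$ and the imitator's value are

$$R_t = \sum_{k=t}^{T} \gamma^{k-t} Y_k, \qquad V_\pi(s;M) = \mathbb E_\pi[R_t \mid S_t = s; M].$$

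We take $\gamma < 1$ if $T = \infty$, and leave the dependence of $V_\pi$ on $t$ implicit.

**Demonstrations.** As in [9, Eq. (4)], an observational distribution $P(\mathbf X, \mathbf S, \mathbf Y)$ is Markov. It is determined by $P(S_1)$ and the one-step laws

$$K_s = P(X_t, Y_t, S_{t+1} \mid S_t = s), \qquad s \in \mathcal S,$$

which do not depend on $t$. It is *positive* if these laws give positive mass to every value (positive density, for continuous rewards). We assume there are at least two actions and $\mathcal Y \neq \{0\}$. Then, for any $s$ and $x$, an expert in state $s$ has a positive chance of taking an action other than $x$ and receiving a positive reward. That is,

$$g(s,x) \triangleq \mathbb E\big[\,Y_t\, \mathbb{1}\{X_t \neq x\} \mid S_t = s\,\big] > 0. \tag{2}$$

These conventions exclude only cases in which a strict gap is impossible. With one action, or with zero rewards, imitator and expert have equal values; the proof in [9] also sets these cases aside. With $\gamma = 1$ and $T = \infty$, both values are infinite, because in any model generating $P$ the action $x$ in state $s$ earns at least $\mathbb E[Y_t \mathbb{1}\{X_t = x\} \mid S_t = s] > 0$ on average.

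### 2.1 Imitation with Action-Independent Transition and Masked Reward

Draw $S_1$ from $P(S_1)$. Independently for every time $t$ and state $s$, draw a triple $(A_t^s, B_t^s, C_t^s) \sim K_s$, to be read as a correct action, a prize and a next state. Let $U_t = (A_t^s, B_t^s, C_t^s)_{s \in \mathcal S}$, and define the model $\hat M$ by

$$\boxed{\;X_t \leftarrow A_t^{S_t}, \qquad Y_t \leftarrow B_t^{S_t}\, \mathbb{1}\{X_t = A_t^{S_t}\}, \qquad S_{t+1} \leftarrow C_t^{S_t}.\;} \tag{3}$$

This model witnesses the following result.

**Theorem 1** (Ruan et al. [9, Thm. 1]). *Every positive observational distribution $P(\mathbf X, \mathbf S, \mathbf Y)$ is generated by an MDP model $\hat M$ of the form (1) in which, for all policies $\pi$, times $t$ and states $s$,*

$$V_\pi(s; \hat M) < \mathbb E[R_t \mid S_t = s; \hat M]. \tag{4}$$

In words, both agents pass through the same states and are offered the same prizes. The expert collects all of them, while the imitator collects a prize only when it guesses the correct action. Since (3) involves neither $\gamma$ nor $T$, a single model serves every discount and horizon.

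The data may still show a strong association between $X_t$ and $S_{t+1}$. In $\hat M$, that association comes entirely from the dependence between $A_t^s$ and $C_t^s$. This is where the construction uses confounding of the transition.

**Example 1 (Binary MDP).** Take the two-state distribution of [9, Eq. (72)], with $y_0 = 0$ and $y_1 = 1$. The expected one-step rewards in $\hat M$ are:

| State | Expert | Imitator playing $x_0$ | Imitator playing $x_1$ |
|---|---|---|---|
| $s_0$ | 0.4322 | 0.2410 | 0.1912 |
| $s_1$ | 0.3809 | 0.2076 | 0.1733 |

In each row, the expert earns the sum of the last two entries, and an imitator earns a weighted average of them. No policy can change which rows are visited, so every imitator loses at least $0.1733$ per step in expectation.

## 3 Robustness of the Performance Gap

This section records two by-products of the construction. Neither is used to prove Thm. 1. Throughout, $\varepsilon = \min_{s,x} g(s,x)$, which is positive by (2).

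### 3.1 Imitation with History-Dependent Policies

The term-by-term comparison also gives the size of the gap, and shows that memory cannot close it.

**Proposition 1.** *In $\hat M$, let the imitator choose each action $X_k^\pi$ using its entire observed history up to $S_k$ and private randomness. Then*

$$\mathbb E[R_t \mid S_t = s] - V_\pi(s; \hat M) = \sum_{k=t}^{T} \gamma^{k-t}\, \mathbb E\big[g(S_k, X_k^\pi) \mid S_t = s\big] \;\ge\; \varepsilon \sum_{k=t}^{T} \gamma^{k-t}.$$

Thus the infinite-horizon gap is at least $\varepsilon/(1-\gamma)$, and the undiscounted gap grows linearly with the horizon.

### 3.2 Imitation with Action-Dependent Transition

The model $\hat M$ leaves the arrow $X_t \to S_{t+1}$ unused, as compatibility allows. A small perturbation makes that arrow active.

**Proposition 2.** *Fix $\gamma$ and $T$, and suppose $|\mathcal S| \ge 2$. The model in Thm. 1 can be chosen so that, in every state, the interventional distribution of the next state depends on the action.*

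## 4 Conclusion

Any positive distribution of confounded demonstrations can be explained by an environment in which actions determine only whether a reward is collected. Non-imitability in MDPs therefore holds for the same reason as in bandits. This environment is generally not the worst one consistent with the data, and computing tight lower bounds on a policy's value still calls for the methods of [9, 5]. The impossibility theorem does not require those bounds.

## A Proofs

**Theorem 1.** *Every positive observational distribution $P(\mathbf X, \mathbf S, \mathbf Y)$ is generated by an MDP model $\hat M$ of the form (1) in which $V_\pi(s; \hat M) < \mathbb E[R_t \mid S_t = s; \hat M]$ for all policies $\pi$, times $t$ and states $s$.*

*Proof.* Take $\hat M$ from (3), which has the form (1). For the expert the indicator in (3) always equals $1$. Hence, given any history ending in $S_t = s$, the triple $(X_t, Y_t, S_{t+1})$ is the fresh draw $(A_t^s, B_t^s, C_t^s) \sim K_s$. So $\hat M$ generates $P$.

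Run the expert and the imitator on the same $S_1, U_1, U_2, \dots$, and mark the imitator's variables with a superscript $\pi$. The state update ignores the action, so both visit the same states. Therefore, at every step $k$,

$$Y_k - Y_k^\pi = Y_k\, \mathbb{1}\{X_k \neq X_k^\pi\} \ge 0. \tag{5}$$

Dropping the terms after time $t$ gives $R_t - R_t^\pi \ge Y_t\, \mathbb{1}\{X_t \neq X_t^\pi\}$. Given $S_t = s$, the action $X_t^\pi \sim \pi(\cdot \mid s)$ is independent of $(X_t, Y_t) = (A_t^s, B_t^s)$. Taking conditional expectations and using (2),

$$\mathbb E[R_t \mid S_t = s; \hat M] - V_\pi(s; \hat M) \;\ge\; \sum_x \pi(x \mid s)\, g(s,x) \;>\; 0. \qquad \square$$

## B Derivations for the Supplementary Results

*Proof of Proposition 1.* Eq. (5) holds however the imitator selects its actions. For $k \ge t$, the noise $U_k$ is independent of $(S_t, S_k, X_k^\pi)$. Conditional on these three variables, the difference in (5) therefore has mean $g(S_k, X_k^\pi) \ge \varepsilon$. Average given $S_t = s$, multiply by $\gamma^{k-t}$, and sum the nonnegative terms. $\square$

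*Proof of Proposition 2.* Let $L = \sum_{0 \le j < T} j\gamma^j < \infty$, and choose $\delta \in (0,1)$ with $\delta L < \varepsilon$. Fix an action $x^\circ$ and a state $s^\circ$. Add an independent coin $Z_k \sim \mathrm{Bernoulli}(\delta)$ to each $U_k$. Define $M_\delta$ by (3), except that

$$S_{k+1} \leftarrow s^\circ \quad \text{when } Z_k = 1 \text{ and } X_k = x^\circ \neq A_k^{S_k}.$$

The expert never triggers this exception, so $M_\delta$ generates $P$. In any state $s$, playing $x^\circ$ instead of another action raises the probability of moving to $s^\circ$ by

$$\delta\, P(X_t \neq x^\circ,\, S_{t+1} \neq s^\circ \mid S_t = s) > 0.$$

Now run a policy $\pi(x \mid s)$ from $S_t = s$ in both $\hat M$ and $M_\delta$, with shared randomness. The two rewards at time $t + j$ lie in $[0,1]$. They agree unless one of $Z_t, \dots, Z_{t+j-1}$ equals $1$, an event of probability at most $j\delta$. By Proposition 1,

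$$V_\pi(s; M_\delta) \le V_\pi(s; \hat M) + \delta L < V_\pi(s; \hat M) + \varepsilon \le \mathbb E[R_t \mid S_t = s]. \qquad \square$$
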